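# Exact frequency-weighted rational interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breiten, Beattie and Gugercin expressed the optimality conditions of weighted-$\mathcal H_2$ model reduction as interpolation conditions on a transformed system, and gave an algorithm that meets them approximately. We ask how many reduced models meet such conditions exactly, at prescribed points and directions, and what it takes to compute one. For rational weights with simple poles and nonsingular spectral density, and data with an invertible Loewner matrix, we reduce the problem to a bilinear system whose size depends on neither the full nor the reduced order. For weights in general position, generic data, and reduced orders above an explicit bound, we count the complex, not necessarily stable, solutions. The count is independent of the reduced order and, with enough inputs, equals the number of plane partitions in a box. Under the same hypotheses the Galois group is the full symmetric group. Hence no finite sequence of linear solves is exact in general, unless the spectral density has no finite zeros.

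*Keywords:* frequency weighting, tangential interpolation, $\mathcal H_2$ model reduction, Schubert calculus.

## 1. Introduction

Let a stable linear system with $m$ inputs, $p$ outputs and $n$ states be given by
$$\dot x=Ax+Bu,\qquad y=Cx,$$
with transfer function $G(s)=C(sI-A)^{-1}B$. Frequency-weighted model reduction looks for a model $G_r(s)=C_r(sI-A_r)^{-1}B_r+D_r$ of order $r\ll n$ that makes $\|(G-G_r)W\|_{\mathcal H_2}$ small. The weight is a real stable filter with $m$ rows and distinct poles,
$$W(s)=D_w+\sum_{k=1}^{\nu}\frac{e_kf_k^T}{s-\gamma_k}.$$
The error is finite only if $D_rD_w=0$. Put $\Phi(s)=W(s)W(-s)^T$ and $g_k=W(-\gamma_k)f_k$, and let the $\ell$ columns of $N_w$ be a basis of $\mathsf{Ker}\,D_w^T$.

Breiten, Beattie and Gugercin [1], extending the scalar theory of [2], introduced the transformation
$$\mathfrak F[G](s)=G(s)\Phi(s)+\sum_{k=1}^{\nu}\frac{G(-\gamma_k)\,g_ke_k^T}{s+\gamma_k},\tag{1}$$
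in which the sum cancels the poles at $-\gamma_k$. They showed that an optimal model $G_r=D_r+\sum_j c_jb_j^T/(s+\sigma_j)$ satisfies, for $j=1,\dots,r$,
$$\begin{gathered}\mathfrak F[G-G_r](\sigma_j)\,b_j=0,\qquad c_j^T\,\mathfrak F[G-G_r](\sigma_j)=0,\\ c_j^T\,\mathfrak F'[G-G_r](\sigma_j)\,b_j=0,\qquad \lim_{s\to\infty}s\,\mathfrak F[G-G_r](s)N_w=0.\end{gathered}\tag{2}$$
They also proved these conditions equivalent to those of Halevi [3].

Now regard the nodes $\sigma_j$ and directions $b_j,c_j$ as prescribed. When $W=I$, problem (2) generically has one solution of order $r$, and a rational Krylov projection produces it [4]. The iterative rational Krylov algorithm [5] rests on this fact.

No counterpart seems to be known for a general weight. Interpolating $\mathfrak F[G]$ directly does not help, since the result need not have the form $\mathfrak F[G_r]$ [6]. The algorithm NOWI of [1] leaves a residual, which can be removed by adding up to $\nu$ states [1, Theorem 9 and Corollary 10]. The method of [7] enforces a subset of the conditions. Zulfiqar, Sreeram, Ahmad and Du [8] argue from the Gramian equations that projection cannot in general achieve exact optimality, and propose another nearly optimal iteration.

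This leaves a basic question. *How many models of order $r$ satisfy (2), and what kind of computation can find one?* Our answer has three parts.

First, when the Loewner matrix of the data is invertible, the problem reduces to a bilinear *core problem* in $2p\nu$ unknowns, whatever $n$ and $r$ are. Its admissible solutions give exact interpolants, including the feedthrough term, by explicit formulas (Theorem 2).

Second, suppose that the weight is in general position (Section 2.1), so that $\Phi$ has $2\kappa$ simple finite zeros, where $\kappa=\nu-\ell$. For generic data and $r>(p+m+1)(3\nu+1)$ we determine the number $N$ of complex solutions (Theorem 4). It depends only on $\kappa$, $p$ and $m$. If $m\ge\kappa$ or $p=1$, then
$$N=\prod_{i,j=1}^{\kappa}\frac{p+i+j-1}{i+j-1}.\tag{3}$$
For scalar systems and generic nodes we obtain the count at every order (Theorem 9).

Third, under the hypotheses of the exact count in Theorem 4, the Galois group of the problem is $\mathfrak S_N$ (Theorem 10). For $\kappa\ge1$, therefore, no better choice of bases computed by linear solves can remove the residual of NOWI at order $r$. For $\kappa\ge2$, radicals and eigenvalue problems of size less than $N$ do not suffice either.

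The tools come from several sources. Loewner matrices and the generating matrix of Section 3.1 are classical [9, 10]. The view of a transfer function as a curve in a Grassmannian is due to Martin and Hermann [11], and Ravi, Rosenthal and Wang [12] used it to count dynamic compensators. Our plan for determining the Galois group follows Harris [13]. Related problems with free nodes include the uniqueness of weighted critical points [14] and the number of unweighted critical points [15]. Here the nodes are fixed, so the multiplicity of solutions is caused by the weight alone.

Section 2 derives the core problem, and Section 3 counts its solutions. Section 4 draws the consequences for algorithms. Examples follow in Section 5 and conclusions in Section 6.

## 2. Exact interpolation in the weighted setting

We assume throughout that $\nu\ge1$, that all $e_k$ and $g_k$ are nonzero, and that $\det\Phi\not\equiv0$. The residues of $\Phi$ at $\gamma_k$ and $-\gamma_k$ are $e_kg_k^T$ and $-g_ke_k^T$. The nodes are distinct points of the open right half-plane at which $\Phi$ is finite and invertible. The directions are nonzero.

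A *weighted interpolant* is a proper complex rational matrix $G_r$ of McMillan degree at most $r$ that has no pole at any $\sigma_j$ or $-\gamma_k$, and satisfies $G_r(\infty)D_w=0$ and (2). As in the unweighted theory, stability is not part of the interpolation problem.

We first turn the last condition in (2) into interpolation at infinity. After an orthogonal change of inputs, $N_w$ consists of the last $\ell$ unit vectors. Choose distinct negative numbers $\xi_1,\dots,\xi_\ell$ at which $\Phi$ is finite and invertible, and set
$$J(s)=\operatorname{diag}(1,\dots,1,s-\xi_1,\dots,s-\xi_\ell).$$
Then $J\Phi J$ is proper. Moreover, $G_rJ^{-1}$ is strictly proper exactly when $G_r$ is proper and $G_r(\infty)D_w=0$.

With $\Gamma=\operatorname{diag}(\gamma_k)$ and $E=[e_1,\dots,e_\nu]$, define
$$\Psi=\Phi J,\qquad \Upsilon(s)=(sI+\Gamma)^{-1}E^TJ(s),\qquad Y_G=[G(-\gamma_k)g_k]_{k=1}^{\nu}.$$
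By (1),
$$H:=\mathfrak F[G]J=G\Psi+Y_G\Upsilon,\qquad H_\infty:=H(\infty)=Y_G\Upsilon(\infty),$$
where $\Upsilon(\infty)=[0,\ E^TN_w]$. Let $H_r=\mathfrak F[G_r]J$ and $\hat b_j=J(\sigma_j)^{-1}b_j$. Conditions (2) say that $\Delta=H-H_r$ vanishes at infinity and that, for all $j$,
$$\Delta(\sigma_j)\hat b_j=0,\qquad c_j^T\Delta(\sigma_j)=0,\qquad c_j^T\Delta'(\sigma_j)\hat b_j=0.\tag{4}$$

Let $\Sigma=\operatorname{diag}(\sigma_j)$. Let $\mathsf C$ and $\mathsf V$ have rows $c_j^T$ and $c_j^TH(\sigma_j)$, and let $\mathsf B$ and $\mathsf U$ have columns $\hat b_j$ and $H(\sigma_j)\hat b_j$. The Loewner matrix
$$\mathbb L_{ij}=c_i^T\frac{H(\sigma_j)-H(\sigma_i)}{\sigma_j-\sigma_i}\hat b_j,\qquad \mathbb L_{jj}=c_j^TH'(\sigma_j)\hat b_j,$$
satisfies
$$\mathbb L\Sigma-\Sigma\mathbb L=\mathsf{CU}-\mathsf{VB}.\tag{5}$$

Consider a realization of order $r$ with no eigenvalue at a node. The matrix $\mathcal O$ with rows $c_j^TC_r(\sigma_jI-A_r)^{-1}$ is the unique solution of $\Sigma\mathcal O-\mathcal OA_r=\mathsf CC_r$. Call the realization *normalized* if $\mathcal O=I$, that is, if $A_r=\Sigma-\mathsf CC_r$.

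A realization with invertible $\mathcal O$ is similar to exactly one normalized realization. Invertibility of $\mathcal O$ is generic, because $C_r=\varepsilon\mathsf C^*$ and $A_r=\Sigma-\mathsf CC_r$ give an example for small $\varepsilon>0$.

**Lemma 1.** *For a normalized realization, put $X=C_r$ and $Q(s)=I+X(sI-\Sigma)^{-1}\mathsf C$.*

*a. $QG_r=D_r+X(sI-\Sigma)^{-1}(B_r+\mathsf CD_r)$.*

*b. A function $\Delta$ analytic at $\sigma_j$ satisfies (4) there if and only if $Q\Delta$ is analytic at $\sigma_j$ and $(Q\Delta)(\sigma_j)\hat b_j=0$.*

**Proof.** Part a follows from $QX(sI-A_r)^{-1}=X(sI-\Sigma)^{-1}$.

The $j$th column $X_j$ of $X$ is nonzero, since otherwise $\sigma_j$ would be an eigenvalue of $A_r$. The residue of $Q$ at $\sigma_j$ is $X_jc_j^T$. So $Q\Delta$ is analytic there exactly when $c_j^T\Delta(\sigma_j)=0$, and (4) implies $(Q\Delta)(\sigma_j)\hat b_j=0$.

Conversely, $Q^{-1}=I-X(sI-A_r)^{-1}\mathsf C$ is analytic at $\sigma_j$, and $c_j^TQ^{-1}(\sigma_j)=0$ because $\mathcal O=I$. Hence, if $Q\Delta\hat b_j$ vanishes at $\sigma_j$, then so does $\Delta\hat b_j$, and $c_j^T\Delta\hat b_j$ vanishes to second order. $\square$

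Assume that $\mathbb L$ is invertible. Let $\mathsf K$ have rows $\mathsf K_k=g_k^TJ(\gamma_k)$, and put $\mathbb K_{kj}=\mathsf K_k\hat b_j/(\sigma_j-\gamma_k)$. For $Z\in\mathbb C^{p\times\nu}$ define
$$\begin{aligned}X_Z&=(H_\infty\mathsf B-\mathsf U+Z\mathbb K)\,\mathbb L^{-1},\\ Q_Z(s)&=I+X_Z(sI-\Sigma)^{-1}\mathsf C,\\ P_Z(s)&=H_\infty+X_Z(sI-\Sigma)^{-1}\mathsf V+Z(sI-\Gamma)^{-1}\mathsf K.\end{aligned}\tag{6}$$

**Core problem.** *Find $Z,Y\in\mathbb C^{p\times\nu}$ such that*
$$\Pi=(P_Z-Q_ZY\Upsilon)\Psi^{-1}$$
*has no finite poles outside the nodes and $\Pi J^{-1}$ is strictly proper.*

The possible locations and orders of the unwanted poles depend only on $W$ and $J$. The core problem thus consists of equations that are affine in $Z$ and affine in $Y$, and their number is independent of $n$ and $r$. Call a solution *admissible* if $\Sigma-\mathsf CX_Z$ has no eigenvalue among the $\sigma_j$ and $-\gamma_k$.

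**Theorem 2.** *Suppose $\mathbb L$ is invertible. The formulas*
$$\begin{gathered}A_r=\Sigma-\mathsf CX_Z,\qquad C_r=X_Z,\qquad D_r=\Pi(\infty),\\ \text{row }j\text{ of }B_r=c_j^T\big[(H(\sigma_j)-Y\Upsilon(\sigma_j))\Psi(\sigma_j)^{-1}-D_r\big]\end{gathered}\tag{7}$$
*give a bijection from the admissible solutions of the core problem onto the normalized realizations of weighted interpolants that have no eigenvalue among the $-\gamma_k$.*

**Proof.** Suppose that $Q$ and $P$ have the form (6), with an arbitrary $X$ in place of $X_Z$. Then
$$QH-P=H-H_\infty+\sum_iX_ic_i^T\frac{H(s)-H(\sigma_i)}{s-\sigma_i}-Z(sI-\Gamma)^{-1}\mathsf K.$$
This function is analytic at the nodes, and
$$(QH-P)(\sigma_j)\hat b_j=\text{column }j\text{ of }\ \mathsf U-H_\infty\mathsf B+X\mathbb L-Z\mathbb K.\tag{8}$$

Start with a normalized realization of a weighted interpolant. Take $X,Q$ as in Lemma 1, and set $Y=Y_{G_r}$, $\Pi=QG_r$ and
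$$P=QH_r=\Pi\Psi+QY\Upsilon.$$
By Lemma 1a, $\Pi$ has poles only at the nodes. Since $H_r$ is analytic at $-\gamma_k$, the only possible poles of $P$ are simple ones at $\sigma_j$ and $\gamma_k$. Their residues are $X_jc_j^TH(\sigma_j)$ and $\Pi(\gamma_k)e_k\mathsf K_k$, and $P(\infty)=H_\infty$. Thus $P$ has the form (6) for a unique $Z$. Lemma 1b and (8) give $X=X_Z$, so $(Z,Y)$ is an admissible solution.

Conversely, let $(Z,Y)$ be an admissible solution and define $G_r$ by (7). Comparing residues at the nodes and values at infinity with Lemma 1a shows that $Q_ZG_r=\Pi$. Hence $G_rJ^{-1}$ is strictly proper, and
$$G_r\Psi+Y\Upsilon=Q_Z^{-1}P_Z.$$
Both this function and $H_r$ are analytic at each $-\gamma_k$. Their difference is $(Y-Y_{G_r})\Upsilon$, so $Y=Y_{G_r}$ and $H_r=Q_Z^{-1}P_Z$. Now $H_r(\infty)=H_\infty$, and (4) follows from (8) and Lemma 1b. The two constructions are mutually inverse. $\square$

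### 2.1. Weights in general position

The residues of $\Phi$ have rank one and $J\Phi J$ is proper. Therefore
$$\chi(s)=\det\Phi(s)\prod_k(s^2-\gamma_k^2)$$
is a polynomial of degree at most $2\kappa$, where $\kappa=\nu-\ell$. We say that $W$ is *in general position* if two conditions hold.

- **(W1)** $\chi$ has $2\kappa$ distinct zeros $\zeta_1,\dots,\zeta_{2\kappa}$, none equal to any $\pm\gamma_k$.
- **(W2)** Let $v_i$ span $\mathsf{Ker}\,\Psi(\zeta_i)$, and put $\alpha_i=\Upsilon(\zeta_i)v_i$. Any $\kappa$ of the $\alpha_i$, together with the columns of $E^TN_w$, form a basis of $\mathbb C^\nu$.

For $m=1$, (W2) follows from (W1), because the matrices involved are Cauchy matrices up to scaling, possibly bordered by a column of ones. In general both conditions are Zariski open for fixed $\nu$ and $\ell$. They hold for a diagonal weight with one generic scalar entry whose other entries are $1$ or of the form $1/(s+a)$, with generic $a$.

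The conditions exclude repeated spectral zeros, such as those of a band-pass filter. Theorem 2 does not need them.

For $l=1,\dots,\ell$, let $\zeta_{2\kappa+l}=\xi_l$, let $v_{2\kappa+l}$ be column $l$ of $N_w$, and let $\alpha_{2\kappa+l}=\Upsilon(\xi_l)v_{2\kappa+l}=0$.

**Lemma 3.** *Under (W1), the core problem is the following system of $2p\nu$ equations:*
$$P_Z(\zeta_i)v_i=Q_Z(\zeta_i)Y\alpha_i\quad(1\le i\le2\kappa+\ell),\qquad Y\Upsilon(\infty)=H_\infty.\tag{9}$$

**Proof.** At $\pm\gamma_k$, $\det\Psi$ has a simple pole and the cofactors of $\Psi$ have at most simple poles. So $\Psi^{-1}$ is analytic there. Taking residues in $\Psi\Psi^{-1}=I$ gives $\mathsf K_k\Psi^{-1}(\gamma_k)=0$ and $e_k^TJ(-\gamma_k)\Psi^{-1}(-\gamma_k)=0$. Thus $\Pi$ is always analytic at $\pm\gamma_k$.

The zeros of $\det\Psi$ are the $\zeta_i$, and they are simple. The residue of $\Psi^{-1}$ at $\zeta_i$ has range spanned by $v_i$, which gives the first group of equations. Finally, $\Pi J^{-1}=(P_Z-Q_ZY\Upsilon)(J\Phi J)^{-1}$, and $J\Phi J$ is invertible at infinity. This gives the last equation. $\square$

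## 3. The number of weighted interpolants

Fix the nodes and a weight in general position. The *data* are the tuples $(\mathsf C,\mathsf B,\mathsf U,\mathsf V,\mathbb L,H_\infty)$ that satisfy (5) and in which the first $m-\ell$ columns of $H_\infty$ vanish. They form a vector bundle $\mathcal D$ of rank $r(p+m)+p\ell$ over the space of directions. *Generic* means outside a proper algebraic subset.

All data occur. Indeed, for
$$G(s)=\sum_{l=1}^{2r+\nu}\frac{C_l}{s+l},\tag{10}$$
the values $G(\sigma_j)$, $G'(\sigma_j)$ and $G(-\gamma_k)$ can be prescribed freely through the complex matrices $C_l$.

The models of degree $r$ with $D_rD_w=0$ form an irreducible variety of dimension $r(p+m)+p\ell$. Those of lower degree form families of smaller dimension. The pairs (directions, model) thus have the same dimension as $\mathcal D$.

It follows that generic data have finitely many weighted interpolants, and that these avoid any given proper algebraic subset of the pairs. In particular, each has degree $r$, has a unique normalized realization, and has no pole at any $\zeta_i$. Also, $\mathbb L$ is generically invertible, since its diagonal is free.

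To state the count, place $p$ particles on adjacent sites of a ring with $p+m$ sites. In one *move*, each particle either stays or advances one site, and the particles must again occupy distinct sites. Let $N(\kappa,p,m)$ be the number of sequences of $2\kappa$ moves in which every particle advances exactly $\kappa$ times.

**Theorem 4.** *Let $W$ be in general position. For generic data there are at most $N=N(\kappa,p,m)$ weighted interpolants. If $r>(p+m+1)(3\nu+1)$, there are exactly $N$.*

If $m\ge\kappa$ or $p=1$, no particle can catch another by going round the ring. Then $N$ counts nonintersecting paths that encode the plane partitions in a $\kappa\times\kappa\times p$ box, and (3) is MacMahon's formula [16, §7.21]. If $m=1$, a move is determined by the number of advancing particles, so $N$ is the middle coefficient of $(1+t+\dots+t^p)^{2\kappa}$. In every case $N\ge\binom{2\kappa}{\kappa}$, as one sees by moving all particles together.

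The proof has two stages. We show that the nodes enter (9) only through a few matrices, which are generic when $r$ is large. We then count the solutions for generic matrices.

### 3.1. Eliminating the nodes

Put $\mathsf M=[\mathsf C,\mathsf V]$ and $\mathsf R=\begin{bmatrix}\mathsf U\\-\mathsf B\end{bmatrix}$, so that (5) reads $\mathsf{MR}=\mathbb L\Sigma-\Sigma\mathbb L$. Let $\mathcal D^+$ be the set of tuples $(\mathsf M,\mathsf R,\mathbb L,H_\infty)$ satisfying this identity, with $\mathbb L$ invertible, no zero row in $\mathsf M$, and no zero column in $\mathsf R$. It is smooth and irreducible, and it shares a dense open subset with $\mathcal D$. Formulas (6) and (9) make sense on it.

The generating matrix of the data [10] is
$$\Theta(s)=I-\mathsf R\,\mathbb L^{-1}(sI-\Sigma)^{-1}\mathsf M.$$
From $\mathsf{MR}=(sI-\Sigma)\mathbb L-\mathbb L(sI-\Sigma)$ one obtains $\det\Theta=1$ and
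$$\Theta^{-1}=I+\mathsf R(sI-\Sigma)^{-1}\mathbb L^{-1}\mathsf M.$$
With $x^0(s)=[I,\ H_\infty+Z(sI-\Gamma)^{-1}\mathsf K]$, the same identity gives
$$[Q_Z,P_Z]\,\Theta^{-1}=x^0+(x^0\mathsf R+X_Z\mathbb L)(sI-\Sigma)^{-1}\mathbb L^{-1}\mathsf M.$$
By the definition of $X_Z$, the right side has no poles at the nodes. Reading off its residues at $\gamma_k$ and its value at infinity, we find
$$[Q_Z,P_Z]=x_Z\Theta,\qquad x_Z(s)=[I,H_\infty]+Z(sI-\Gamma)^{-1}\Lambda,\tag{11}$$
where $\Lambda$ has rows $\lambda_k=[0,\mathsf K_k]\,\Theta(\gamma_k)^{-1}$.

Write $T_i=\Theta(\zeta_i)$. The solutions of (9) with all $Q_Z(\zeta_i)$ invertible are the solutions of
$$x_Z(\zeta_i)T_i\begin{bmatrix}Y\alpha_i\\-v_i\end{bmatrix}=0,\qquad \det\Big(x_Z(\zeta_i)T_i\begin{bmatrix}I\\0\end{bmatrix}\Big)\ne0,\qquad Y\Upsilon(\infty)=H_\infty.\tag{12}$$
This system has parameters $H_\infty$, $\Lambda\in\mathbb C^{\nu\times(p+m)}$ and $T_i\in SL_{p+m}$. The order $r$ no longer appears.

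**Lemma 5.** *Consider products $\prod_j\big(I+\Xi_j/(s-\sigma_j)\big)$, taken in any order, where the $\Xi_j$ are nilpotent matrices of rank one and size $p+m$.*

*a. Every such product over all $r$ nodes is the generating matrix of a point of $\mathcal D^+$. This point can be computed by rational operations.*

*b. Let $\mathcal P\subset\mathbb C$ be finite. A product over at least $(p+m+1)|\mathcal P|$ nodes outside $\mathcal P$ can be given generic prescribed values in $SL_{p+m}$ at the points of $\mathcal P$, with the $\Xi_j$ depending rationally on these values.*

**Proof.** a. The product has residues of rank one, so it equals $I-\mathsf A(sI-\Sigma)^{-1}\mathsf M$ for some $\mathsf A,\mathsf M$. Its inverse is $I+\mathsf A(sI-\Sigma-\mathsf{MA})^{-1}\mathsf M$. The inverse is also a product of the same kind, so it has a pole at every node. Hence $(\Sigma+\mathsf{MA})\mathbb L=\mathbb L\Sigma$ for an invertible $\mathbb L$. Take $\mathsf R=\mathsf A\mathbb L$.

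b. Let $a_1,\dots,a_{p+m}$ be the unit vectors and $a_0$ their sum. We claim that a generic $T\in SL_{p+m}$ factors rationally as
$$T=u_0\,u_{p+m}\cdots u_1,\qquad u_l=I+a_l\beta_l,\quad \beta_la_l=0,$$
with row vectors $\beta_l$.

The leading principal minors of $u_0^{-1}T=(I-a_0\beta_0)T$ are affine in $\beta_0$. At $T=I$ they are $1$ minus the partial sums of $\beta_0$. So for generic $T$ a nonsingular linear system determines a $\beta_0$ that makes them all equal to $1$.

Then $u_0^{-1}T=(I-\beta_-)^{-1}(I+\beta_+)$, with $\beta_-$ strictly lower and $\beta_+$ strictly upper triangular. This matrix is the Gauss–Seidel sweep $u_{p+m}\cdots u_1$ in which $\beta_l$ is row $l$ of $\beta_-+\beta_+$. The claim follows.

Give surplus nodes fixed factors, placed at one end, and assign $|\mathcal P|$ nodes to each $l$. If $\beta_{lj}a_l=0$, then
$$\prod_j\Big(I+\frac{a_l\beta_{lj}}{s-\sigma_j}\Big)=I+a_l\sum_j\frac{\beta_{lj}}{s-\sigma_j}.$$
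Solving a Cauchy system gives this product the required values $u_l$ on $\mathcal P$. The rows $\beta_{lj}$ carry $((p+m)^2-1)|\mathcal P|$ parameters, exactly as many as the prescribed values. Hence they are all nonzero generically. $\square$

### 3.2. Counting the solutions

We use two published results. The first is a standard form of Kleiman's transversality theorem.

**Proposition 6** ([17]). *Let a connected complex linear algebraic group act transitively on a projective variety. Let $\phi$ be a morphism into that variety from a pure-dimensional variety $\mathcal X$, and let $\mathcal Y$ be an irreducible locally closed subvariety. For generic $g$, $\phi^{-1}(g\mathcal Y)$ is empty or has the expected dimension. When that dimension is zero, the preimage is reduced, avoids any fixed lower-dimensional subset of $\mathcal X$ or $\mathcal Y$, and has $\phi_*[\mathcal X]\cdot[\overline{\mathcal Y}]$ points.*

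Let $\mathsf{Gr}$ be the Grassmannian of $p$-planes of row vectors in $\mathbb C^{p+m}$. Let $\eta$ be the class of the planes containing a given vector. For $0\le k\le p$, let $\epsilon_k$ be the class of the planes that annihilate some nonzero vector in a given $(p+1-k)$-dimensional space of columns. These Schubert classes have codimensions $m$ and $k$.

Index all Schubert classes by configurations of $p$ particles on $\{0,\dots,p+m-1\}$ in the usual way. Then $1$ corresponds to $\{0,\dots,p-1\}$ and $\eta$ to $\{0,\dots,p-2,\,p+m-1\}$. Products below are taken in the small quantum cohomology ring, with parameter $\mathsf q$.

**Proposition 7** (Bertram [18, §1 and Corollary 2.4]; for the form of b, see [19, Proposition 5.1]).

*a. Prescribe the value of a map $\mathbb P^1\to\mathsf{Gr}$ of degree $d$ at one point. Require its values at further distinct points to lie in generic translates of Schubert varieties of total codimension $d(p+m)$. The number of such maps is the coefficient of $\mathsf q^d\cdot1$ in the product of the classes of these varieties.*

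*b. Multiplication by $\epsilon_k$ sums over all moves in which exactly $k$ particles advance. A step from site $p+m-1$ to site $0$ contributes a factor $\mathsf q$.*

**Lemma 8.** *For each $H_\infty$ and generic $\Lambda$ and $T_i$, system (12) has exactly $N$ solutions.*

**Proof.** *Step 1: an intersection problem.* Put $\Omega_i=T_i\begin{bmatrix}I&0\\0&-v_i\end{bmatrix}$. Where the $p\times(p+1)$ matrices $x_Z(\zeta_i)\Omega_i$ have full rank, let $\rho_i(Z)\in\mathbb P^p$ be their kernels, and let $\rho=(\rho_i)$. Embed $\mathbb C^p$ in $\mathbb P^p$ by $y\mapsto[y:1]$, and set
$$\mathcal L=\{(Y\alpha_i)_i:\ Y\Upsilon(\infty)=H_\infty\}\subset(\mathbb P^p)^{2\kappa+\ell}.$$
By (W2), $\mathcal L$ is an affine space of dimension $p\kappa$, and each of its points determines $Y$. So the solutions of (12) are the points of $\rho^{-1}(\mathcal L)$.

For $h_i\in SL_{p+1}$, replacing $\Omega_i$ by $\Omega_ih_i$ amounts to changing $T_i$ within $SL_{p+m}$. It replaces $\mathcal L$ by $h\mathcal L$. By Proposition 6, the generic count therefore depends linearly on the class of $\overline{\mathcal L}$.

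*Step 2: the class of $\overline{\mathcal L}$.* The last $\ell$ components of $\mathcal L$ are constant. For $i\le2\kappa$, impose $j_i$ generic affine equations on $Y\alpha_i$, where $0\le j_i\le p$ and $\sum j_i=p\kappa$. We claim that the resulting linear system is nonsingular, and it suffices to give one instance.

List each index $i$ consecutively $j_i$ times, and deal the list cyclically to the $p$ rows of $Y$. Each row receives $\kappa$ distinct indices. Prescribing its products with the corresponding $\alpha_i$ determines that row, by (W2). This proves the claim.

Thus $[\overline{\mathcal L}]$ is the sum, with all coefficients equal to one, of the classes of products of linear subspaces of codimensions
$$(k_1,\dots,k_{2\kappa},p,\dots,p),\qquad 0\le k_i\le p,\quad \sum_{i\le 2\kappa} k_i=p\kappa.$$
Let $N_k$ be the count with $\mathcal L$ replaced by such a product. System (12) has $\sum_kN_k$ solutions.

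*Step 3: curves in the Grassmannian.* Let $\mathcal M_\Lambda$ consist of the maps $f:\mathbb P^1\to\mathsf{Gr}$ of degree $\nu$ such that $f(\infty)$ is the row space of $[I,H_\infty]$ and $\lambda_k\in f(\gamma_k)$ for all $k$. In this step a constant change of coordinates lets us take $H_\infty=0$. Write $\Lambda=[\Lambda_1,\Lambda_2]$.

Such a map is the row space of $[I,F(s)]$, with $F$ strictly proper of McMillan degree $\nu$ [11]. The pairs $(f,\Lambda)$ form a vector bundle of rank $p\nu$ over the irreducible variety of these $F$, which has dimension $\nu(p+m)$.

On a dense open subset, $F$ has a unique realization normalized with respect to $\Gamma$ and $\Lambda_1$. The conditions $\lambda_k\in f(\gamma_k)$ say that its input matrix is $\Lambda_2$. Therefore
$$F(s)=Z(sI-\Gamma+\Lambda_1Z)^{-1}\Lambda_2$$
for a unique $Z$, and $f(s)$ is the row space of $x_Z(s)$ by Lemma 1a. Conversely, this formula assigns such a pair to each generic $(Z,\Lambda)$. For generic $\Lambda$, we have thus identified $\mathbb C^{p\times\nu}$ with $\mathcal M_\Lambda$, up to subsets of dimension less than $p\nu$. By Proposition 6 these subsets do not affect $N_k$.

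*Step 4: evaluation.* Requiring $\rho_i$ to lie in a linear subspace of codimension $k_i$ places $f(\zeta_i)$ in a dense open part of a generic Schubert variety of class $\epsilon_{k_i}$. By Proposition 7a, $N_k$ is the coefficient of $\mathsf q^\nu\cdot1$ in
$$\eta^\nu\,\epsilon_p^{\ell}\,\epsilon_{k_1}\cdots\epsilon_{k_{2\kappa}}.$$

By Proposition 7b, multiplication by $\epsilon_p$ rotates configurations. It therefore maps the basis elements ($\mathsf q^d$ times a Schubert class) injectively to basis elements, and $\epsilon_p\eta=\mathsf q$. Multiply the product by $\epsilon_p^\kappa$ and use $\kappa+\ell=\nu$. This gives
$$N_k=\text{coefficient of }\epsilon_p^\kappa\text{ in }\epsilon_{k_1}\cdots\epsilon_{k_{2\kappa}}.\tag{13}$$
Particles cannot overtake one another, so the final configuration and the total displacement determine each particle's displacement. Hence (13) counts the sequences in the definition of $N$ in which $k_i$ particles advance at move $i$. Summing over $k$ gives $N$. $\square$

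**Proof of Theorem 4.** We use the identity
$$\det Q_Z(s)=\frac{\det(sI-\Sigma+\mathsf CX_Z)}{\det(sI-\Sigma)}.\tag{14}$$
For generic data, Theorem 2 and Lemma 3 identify the weighted interpolants with the admissible solutions of (12). There are finitely many, and admissibility is an open condition, so they are isolated solutions. Isolated solutions of a square polynomial system persist under small changes of the parameters. Lemma 8 now gives the upper bound.

Let $r>(p+m+1)(3\nu+1)$. The set $\mathcal P$ of all $\gamma_k$ and $\zeta_i$ has $2\nu+\kappa\le3\nu$ points. By Lemma 5, generic data give generic parameters in (12), so there are $N$ solutions. It remains to show that all of them are admissible. By (14), we need $\det Q_Z$ to be nonzero at each $-\gamma_k$ and to have a pole at each $\sigma_j$.

Over a dense open set of parameters the solutions form a finite covering. On the preimage of this set in the irreducible variety $\mathcal D^+$, each requirement is an open condition on the data. So it suffices to satisfy them one point $t$ at a time. The matrix $x_Z(t)$ has rank $p$ when $Z=0$. By Proposition 6, it has rank $p$ at all solutions for generic parameters.

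For $t=-\gamma_k$, apply Lemma 5 to $\mathcal P\cup\{t\}$. Then $\Theta(t)$ is generic independently of the parameters of (12), and (11) shows that $Q_Z(t)$ is invertible at every solution.

For $t=\sigma_j$, write $\Theta=(I+\Xi/(s-t))\Theta_1$, where $\Theta_1$ is a product over the other $r-1$ nodes. By Lemma 5b, applied to $\Theta_1$ and $\mathcal P\cup\{t\}$, we may take $\Xi$, $\Theta_1(t)$ and the parameters of (12) jointly generic. Let $\theta$ be the first $p$ columns of $\Theta_1(t)$, and let $x=x_Z(t)$. By (11), the residue of $\det Q_Z$ at $t$ is
$$\det(x\theta)\,\operatorname{tr}\big(\Xi\,\theta(x\theta)^{-1}x\big).$$
The matrix $\theta(x\theta)^{-1}x$ is a projector of rank $p$, so it is not scalar. Nilpotent matrices of rank one span the traceless matrices. The residue is therefore nonzero for generic $\Xi$. $\square$

### 3.3. Scalar systems of every order

For scalar systems an elementary argument removes the restriction on $r$. It also confirms Theorem 4 independently in this case.

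**Theorem 9.** *Let $p=m=1$, and let $W$ be in general position with $\kappa\ge1$. If $r<\kappa$, suppose also that the nodes are generic. Then generic data have exactly*
$$\binom{\kappa+\min(r,\kappa)}{\kappa}$$
*weighted interpolants.*

**Proof.** Put $d=\prod(s-\gamma_k)$, $\hat d=\prod(s+\gamma_k)$ and $\omega=\hat d\prod(s-\sigma_j)^2$, so that $\Phi=\chi/(d\hat d)$. Then
$$\mathfrak F[G_r-G]=\Phi\,(G_r-G-ud/\chi),$$
where $u$ is the unique polynomial of degree less than $\nu$ that removes the poles at $-\gamma_k$. The last condition in (2) says that $\deg u<\kappa$. So $G_r=a/q$, with $\deg q=r$, $\deg a<r+\ell$ and $q$ prime to $\omega$, is a weighted interpolant exactly when
$$a\equiv q\,(G+ud/\chi)\pmod\omega\qquad\text{for some }u\text{ with }\deg u<\kappa.$$

For polynomials $h$ of degree less than $2r+\kappa$, let $\mu(h)$ be the sum of the residues of $hG/\omega$ at the zeros of $\omega$. By (10), $\mu$ is an arbitrary linear functional. The numerator $a$ exists exactly when the corresponding residue sums of $s^jq(G+ud/\chi)/\omega$ vanish for $j<r+\kappa$. By the residue theorem, this reads
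$$\mu(s^jq)=\sum_{i=1}^{2\kappa}w_i\zeta_i^{\,j}\,u(\zeta_i)q(\zeta_i),\quad 0\le j<r+\kappa,\qquad w_i=\frac{d(\zeta_i)}{\chi'(\zeta_i)\omega(\zeta_i)}.\tag{15}$$

The triples $(\mu,[q],u)$ satisfying (15) form an affine bundle over $\mathbb P^r\times\mathbb C^\kappa$, of the same dimension as the space of $\mu$. For generic $\mu$, the solutions are therefore finite in number and simple, with $q$ of degree $r$ and prime to $\omega$. For generic data they correspond bijectively to the interpolants. Homogenize (15) by multiplying its left side by a new variable $u_0$.

*Case $r\le\kappa$.* We have $r+\kappa$ bilinear equations on $\mathbb P^r\times\mathbb P^\kappa$. Bézout's theorem gives $\binom{r+\kappa}{\kappa}$ solutions, provided none has $u_0=0$. At such a solution, $uq$ would be a null vector of the Hankel matrix $[\sum_iw_i\zeta_i^{j+k}]$ of size $r+\kappa$. Its determinant is
$$\delta_r=\sum_{|S|=r+\kappa}V(S)^2\prod_{i\in S}w_i,$$
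where $V(S)$ is the Vandermonde determinant of $(\zeta_i)_{i\in S}$. For $r=\kappa$ this is a single nonzero term.

For $r<\kappa$, suppose that $\delta_r$ vanishes identically in the nodes. Choose $S'=\{i_1,\dots,i_r\}$, multiply $\delta_r$ by $\prod_j(\sigma_j-\zeta_{i_j})^2$, and let $\sigma_j\to\zeta_{i_j}$. The limit is a nonzero multiple of the sum of those terms of $\delta_0$ whose index sets avoid $S'$. Here $\delta_0$ is formed with $\omega=\hat d$. All these sums vanish, and adding them over $S'$ gives $\delta_0=0$.

Then $ud/\chi\equiv a\pmod{\hat d}$ for some $u\ne0$ with $\deg u<\kappa$ and some $a$ with $\deg a<\ell$. Since $\hat d$ does not divide $u$, we must have $\ell=1$, and $a$ is a nonzero constant. Now $a\Phi-u/\hat d$ is analytic in the right half-plane, $u/\hat d$ is analytic in the left, and both are $O(s^{-2})$. Hence $\Phi$ has integral zero along the imaginary axis. This is impossible, because $\Phi\ge0$ there and $\Phi\not\equiv0$.

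*Case $r>\kappa$.* Replace $u(\zeta_i)q(\zeta_i)$ in (15) by a new unknown $z_i$. The solutions $(q,z)$ form a linear space $\mathcal V$ of dimension at least $\kappa+1$.

Suppose that $(q,z)\in\mathcal V$ and $q=q_0q_1$, where $q_0$ is a factor of $\chi$ of degree $\kappa+1$. Then $\mu(s^j\chi q_0q_1)=0$ for $j<r-\kappa$. This is a square Hankel system for $q_1$ with generic entries, so $q=0$. Then $z=0$ by a Vandermonde argument. In particular, $\dim\mathcal V=\kappa+1$.

It remains to solve the $2\kappa$ bilinear equations $u_0z_i=u(\zeta_i)q(\zeta_i)$ on $\mathbb P(\mathcal V)\times\mathbb P^\kappa$. If $u_0=0$, then $q$ vanishes at $\kappa+1$ of the $\zeta_i$, which was just excluded. Bézout's theorem gives $\binom{2\kappa}{\kappa}$ solutions. $\square$

## 4. Computing a weighted interpolant

Having many solutions does not by itself prevent one of them from having a simple formula. The next result does.

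**Theorem 10.** *Let $W$ be in general position and $r>(p+m+1)(3\nu+1)$. The monodromy group of the $N$ weighted interpolants, as the data vary, is the full symmetric group $\mathfrak S_N$.*

The proof rests on a geometric lemma.

**Lemma 11.** *Let $\kappa\ge1$. Let $\mathcal X,\mathcal Y\subset(\mathbb P^p)^{2\kappa}$ be closed irreducible varieties, each of which projects birationally onto every product of $\kappa$ factors. As $h$ varies in $\mathcal G=SL_{p+1}^{2\kappa}$, the monodromy group of $\mathcal X\cap h\mathcal Y$ is the full symmetric group.*

**Proof.** Each projection is an isomorphism over a dense open set. Let $\mathcal X^\circ$ and $\mathcal Y^\circ$ be the intersections of the preimages of these sets. By Proposition 6, generic intersections lie in $\mathcal X^\circ\cap h\mathcal Y^\circ$. It suffices to show that the group is doubly transitive and contains a transposition.

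*Double transitivity.* Consider tuples $(x,x',y,y',h)$ with $x\neq x'$ in $\mathcal X^\circ$, $y,y'\in\mathcal Y^\circ$, $hy=x$ and $hy'=x'$. The set $S=\{i:x_i=x_i'\}=\{i:y_i=y_i'\}$ has fewer than $\kappa$ elements.

For fixed $S$, the pairs $(x,x')$ form a family of dimension at most $2p\kappa-p|S|$, and so do the pairs $(y,y')$. They impose $4p\kappa-p|S|$ conditions on $h$. The tuples therefore have dimension at most $\dim\mathcal G-p|S|$, and only $S=\emptyset$ occurs for generic $h$. The tuples with $S=\emptyset$ form an irreducible variety, because the stabilizer of two distinct points in $SL_{p+1}$ is connected. This is double transitivity.

*A double point.* Fix $x\in\mathcal X^\circ$ and $y\in\mathcal Y^\circ$, and use affine coordinates centred at them. Let $\mathcal X$ be locally the zero set of a submersion $\phi$, and let $\psi$ parametrize $\mathcal Y$ near $y$. Let $\phi_i$ and $\psi_i$ be the blocks of their derivatives at the origin. An element $h$ with $hy=x$ acts by
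$$h_i(z)=\frac{L_iz}{1+\beta_iz},$$
with arbitrary $L_i\in GL_p$ and arbitrary rows $\beta_i$. The intersection at $x$ fails to be transverse exactly when
$$\delta(L)=\det\Big(\sum_i\phi_iL_i\psi_i\Big)=0.$$

The polynomial $\delta$ has degree at most one in each matrix entry, so it is squarefree. If $L_i=0$ outside a set $S$ of $\kappa$ indices, the hypothesis on projections makes $\delta$ a nonzero multiple of $\prod_{i\in S}\det L_i$. Taking $1\in S$ and then $1\notin S$ shows that $\delta$ is not homogeneous in $L_1$.

Choose an irreducible factor that is not homogeneous in $L_1$. It is not one of the $\det L_i$, and it does not divide its own Euler derivative with respect to $L_1$. At a generic zero of this factor, all $L_i$ are therefore invertible and the Euler derivative of $\delta$ is nonzero. So the matrix $\sum_i\phi_iL_i\psi_i$ has corank one, and its left and right null vectors $\theta,\tau$ satisfy $\theta\phi_1L_1\psi_1\tau\ne0$.

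The second derivative of $t\mapsto\theta\,\phi(h\psi(t\tau))$ at $0$ depends on $\beta_1$ through the term
$$-2(\beta_1\psi_1\tau)\,\theta\phi_1L_1\psi_1\tau.$$
Choose $\beta_1$ so that this second derivative is nonzero. Then $x$ is an isolated intersection point of multiplicity exactly two.

*A transposition.* Take smooth projective resolutions $\tilde{\mathcal X},\tilde{\mathcal Y}$ that are isomorphisms over $\mathcal X^\circ,\mathcal Y^\circ$. The variety
$$\mathcal I=\{(\tilde x,\tilde y,h):x=hy\}$$
is smooth, and its projection $\pi:\mathcal I\to\mathcal G$ is proper. Near the point just found, $\pi$ is a double cover branched along part of an irreducible hypersurface $\mathcal B$. Move $h$ to a nearby generic point of $\mathcal B$. Every critical point over $h$ then lies on a component of the ramification divisor that dominates $\mathcal B$. At each such point, the image of $d\pi$ is $T_h\mathcal B$.

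At any point of $\mathcal I$, a functional annihilating the image of $d\pi$ has the form
$$\dot h\mapsto\sum_i\vartheta_i(\dot h_ih_i^{-1}x_i),$$
where the covector $\vartheta$ annihilates the images of the tangent spaces of $\tilde{\mathcal X}$ and $h\tilde{\mathcal Y}$. When $\vartheta_i\ne0$, the $i$th term is the trace pairing with a traceless matrix of rank one whose range is $x_i$. So the functional determines $x_i$.

At our double point, $\vartheta_i\neq0$ for more than $\kappa$ indices, since $T_x\mathcal X$ projects onto any $\kappa$ factors. Every critical point over $h$ shares these coordinates $x_i$, and hence coincides with the double point. A small loop around $\mathcal B$ therefore acts as a transposition. $\square$

**Proof of Theorem 10.** We may assume $\kappa\ge1$. Fix generic parameters in (12). The equations with $i>2\kappa$ confine $Z$ to an affine space of dimension $p\kappa$. Let $\mathcal X$ be the closure of its image under $(\rho_1,\dots,\rho_{2\kappa})$.

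Let $|S|=\kappa$, and take $k_i=p$ on $S$ and $k_i=0$ elsewhere. Then (13) gives $N_k=1$. So the affine space maps birationally to $\mathcal X$, and $\mathcal X$ projects birationally onto the factors in $S$. By (W2), so does $\mathcal Y=\overline{\mathcal L}$, with its constant components dropped.

By Lemma 11 and Step 1 of Lemma 8, varying the $T_i$ produces every permutation of the solutions. By Lemma 5, the map from $\mathcal D^+$ to $H_\infty$ and the values of $\Theta$ on $\mathcal P$ has a rational right inverse. Loops in a smooth connected complex variety can be moved off any proper algebraic subset. So the loops producing these permutations lift to $\mathcal D^+$, and can then be moved into the set of generic data. $\square$

**Corollary 12.** *Assume the hypotheses of Theorem 10, and let $n\ge m(2r+\nu)$. Regard the entries of $A,B,C$ and of the directions as variables, and allow arbitrary complex constants.*

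*a. If $\kappa\ge1$, no weighted interpolant is a rational function of these variables.*

*b. If $\kappa\ge2$, no weighted interpolant can be obtained from them by finitely many arithmetic operations, radicals, and root extractions for polynomials of degree less than $N$.*

**Proof.** The monodromy group is the Galois group over the function field of $\mathcal D$ [13]. The data depend linearly on $C$. By (10), this linear map is onto for one pair $(A,B)$, and hence for generic $(A,B)$. The field generated by our variables is therefore purely transcendental over the function field of $\mathcal D$, and the Galois group remains $\mathfrak S_N$.

Part a follows because $N\ge2$. In part b we have $N\ge6$. The Galois closure of a tower of the permitted extensions has composition factors that are cyclic or are subquotients of $\mathfrak S_{N-1}$. The alternating group on $N$ letters is neither. $\square$

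Part a covers every projection step whose bases are built from linear solves and Sylvester or Lyapunov equations, including a step of NOWI. Restricting to real stable systems does not help, since they are Zariski dense.

For scalar systems, part a holds at every order under the hypotheses of Theorem 9. In that case there are at least two interpolants, and they are conjugate because the variety of pairs (directions, model) is irreducible.

A nonlinear step is thus necessary, and Theorem 2 confines it to the core problem. Combining it with the node update of [5] gives the following scheme.

> **Algorithm EWI: Exact Weighted Interpolation**
>
> *Input:* initial nodes and directions. Repeat until they settle:
>
> 1. Evaluate $\mathsf U,\mathsf V,\mathbb L$ and form (6).
> 2. Find an admissible solution $(Z,Y)$ of the core problem, following the previous branch after the first pass.
> 3. Form $A_r,B_r,C_r,D_r$ from (7).
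> 4. Take the reflected poles and the residue directions of $G_r$ as the new nodes and directions.

By Theorem 2, every real stable fixed point satisfies all the optimality conditions (2) exactly. We make no claim about convergence. The next result shows that near a stationary model there is a single natural branch to follow.

**Proposition 13.** *Let $G_r=D_r+\sum_jc_jb_j^T/(s+\sigma_j)$ be a real stable weighted interpolant for its own nodes and directions. Suppose these satisfy the standing assumptions and $\mathbb L$ is invertible. Then $G_r$ is given by (7). For all nearby nodes and directions there is exactly one nearby weighted interpolant. It is stable, and it is real when the nodes and directions are closed under conjugation.*

**Proof.** In the diagonal realization, $\mathcal O=[c_i^Tc_j/(\sigma_i+\sigma_j)]$. Up to permutation and scaling, this is the Gram matrix of the independent functions $c_j/(s+\sigma_j)$. So $\mathcal O$ is invertible, and Theorem 2 applies.

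The tangent space $\mathcal T$ of the models at $G_r$ is spanned by the functions
$$\frac{yb_j^T}{s+\sigma_j},\qquad\frac{c_jz^T}{s+\sigma_j},\qquad\frac{c_jb_j^T}{(s+\sigma_j)^2},\qquad y\,(N_wt)^T,$$
with arbitrary vectors $y,z,t$. It is closed under conjugation of coefficients. By the residue calculations in [1, Theorems 6 and 7], conditions (2) express orthogonality of the error to $\mathcal T$ in the weighted inner product.

A tangent vector in the kernel of the linearized conditions is thus orthogonal to itself. It vanishes because $\det\Phi\not\equiv0$. The number of independent conditions equals $\dim\mathcal T$, so the implicit function theorem applies. Stability is an open condition, and reality follows from local uniqueness. $\square$

*Computational complexity:* The matrix $Y_G$ costs $\nu$ linear solves of dimension $n$, once. Each pass then costs $2r$ such solves, as in NOWI, and dense linear algebra of size $r$. The remaining work is the core problem in $2p\nu$ unknowns, which is small for shaping filters of modest order.

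## 5. Examples

*A low-pass weight.* For $W=1/(s+1)$ we have $\nu=\ell=1$ and $\kappa=0$. Equations (9) are linear and $N=1$. Here linear algebra does give an exact interpolant, including its feedthrough term.

*A weight of order one.* Let $\nu=1$ and $\ell=0$. Then $Z$ and $Y$ are columns, and (9) takes the form
$$[I,Z]\,M_i\begin{bmatrix}Y\\1\end{bmatrix}=0,\qquad i=1,2,$$
with square matrices $M_1,M_2$ of size $p+1$. The kernel of $[I,Z]$ is a line, so $[Y^T,1]^T$ is an eigenvector of the pencil $(M_1,M_2)$. Exact interpolation thus costs one eigenvalue problem of size $p+1$ at any reduced order. This agrees with $N(1,p,m)=p+1$.

*No real interpolant.* Take
$$W=\frac{s+3}{s+1},\qquad G=\frac{s}{(s+2)(s+4)},\qquad r=1,\qquad\sigma_1=2,\qquad b_1=c_1=1.$$
Then $H(2)=23/180$, $H'(2)=13/720$, and the spectral zeros are $\pm3$. Eliminating $Y$ from (9) and writing $X=X_Z$ gives
$$641X^2+1759X+1380=0.$$
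The discriminant is $-444239$. The two interpolants, whose poles are $2-X$, are nonreal and complex conjugate. This persists under small real perturbations of $G$. In the unweighted problem, by contrast, generic real data always have a real interpolant.

*Some values of $N$.*

| $\kappa$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $p=1$, any $m$ | 1 | 2 | 6 | 20 | 70 |
| $p=2$, $m=1$ | 1 | 3 | 19 | 141 | 1107 |
| $p=2$, $m=2$ | 1 | 3 | 20 | 174 | 1702 |
| $p=2$, $m\ge4$ | 1 | 3 | 20 | 175 | 1764 |

## 6. Conclusions

When the Loewner matrix is invertible, exact weighted interpolation at the prescribed order reduces to a bilinear core problem whose size is independent of $n$ and $r$. For weights in general position, generic data and $r>(p+m+1)(3\nu+1)$, there are exactly $N(\kappa,p,m)$ complex interpolants, and their Galois group is the full symmetric group. In this setting, the finite zeros of the spectral density are what prevent an exact rational Krylov formula.

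The bound on $r$ is not sharp, as the scalar case shows. We have not determined the multivariable count at small orders, the count for repeated spectral zeros, or how many of the interpolants can be stable at once.
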